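\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Graver}{\mathcal G}
\newcommand{\Forms}{\mathcal A}
\newcommand{\TM}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\lrho}{\underline{\rho}}
\newcommand{\urho}{\overline{\rho}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{span}

\begin{document}
\pagestyle{headings}

\title{The growth rate of the Graver complexity of $M$-fold matrices is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that no algorithm, given a $0/1$ matrix $A$, approximates the exponential growth rate in $M$ of the Graver complexity $g(A^{(M)})$ within a constant factor. From a Turing machine and an integer $C\ge2$ we construct a matrix $A$ and a number $\lambda$ such that, for all large $M$, we have $g(A^{(M)})\ge(C\lambda)^M$ if the machine halts and $g(A^{(M)})\le\lambda^M$ if it does not. Hence every computable general bound on the growth rate, lower or upper, is off by an arbitrarily large factor for some $A$. The reduction starts from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
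\end{abstract}

\section{Introduction}

Let $A\in\Z^{r\times c}$ have nonzero kernel. Write $z\sqsubseteq y$ if every coordinate of $z$ lies between $0$ and the corresponding coordinate of $y$. The \emph{Graver basis} $\Graver(A)$ is the finite set of $\sqsubseteq$-minimal nonzero elements of $\ker(A)\cap\Z^c$. The kernel of the \emph{$M$-fold matrix}
\[
A^{(M)}:=\begin{pmatrix} I&\cdots&I\\ A&&\\ &\ddots&\\ &&A\end{pmatrix}
\]
consists of the $M$-tuples of \emph{bricks} from $\ker(A)$ with sum zero. Santos and Sturmfels \cite{SS} (see also \cite{HS}) proved that the number of nonzero bricks in an element of $\Graver(A^{(M)})$ is bounded independently of $M$. The best bound is the \emph{Graver complexity} $g(A)$, and it can be computed from
\begin{equation}\label{eq:g}
g(A)=\max\{\,\|h\|_1: h\in\Graver(\Graver(A))\,\}.
\end{equation}
It follows that $|\Graver(A^{(M)})|=O(M^{g(A)})$, which led to the first polynomial-time algorithm for $N$-fold integer programs \cite{DHOW}.

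If two dimensions of such a program vary, the relevant quantity is $g(A^{(M)})$ as a function of $M$. The case $A=(1,1,1)$ belongs to $3\times M\times N$ tables, which are universal for integer programming \cite{DO}. For this case Berstein and Onn \cite{BO} obtained the bounds $\Omega(2^M)$ and $O(M^46^M)$ and asked for the gap to be narrowed. Kudo and Takemura \cite{KT} proved the bound $\Omega((l-1)^M)$ for a row of $l\ge4$ ones. Finhold and Hemmecke \cite{FH} turned to arbitrary $A$. By lifting relations on Graver basis elements from $M$ to $M+1$, they showed that $g(A^{(M)})=\Omega((k-1)^M)$ whenever $\Graver(A)$ has a circuit with $k\ge3$ elements. This leaves the problem of finding the true base of the exponential for a given $A$, that is, the numbers
\[
\lrho(A):=\liminf_{M\to\infty} g(A^{(M)})^{1/M},\qquad \urho(A):=\limsup_{M\to\infty} g(A^{(M)})^{1/M}.
\]

We prove that this problem has no algorithmic solution, although every term of the sequence is computable. No algorithm finds, for every $0/1$ matrix $A$, a number within a fixed factor of the interval $[\lrho(A),\urho(A)]$. The same holds for the factor $2^{f(d)}$, where $d=\dim\ker(A)$ and $f(d)=o(d)$ is computable. The matrix is part of the input here. Our matrices are very large, and we make no claim about $(1,1,1)$ or any other single matrix having an uncomputable growth rate.

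The proof builds a matrix $A$ for which an element of $\Graver(A^{(M)})$ is essentially determined by its large bricks. Their sum is cancelled by many small bricks of negligible Euclidean norm. The growth rate is then governed by the largest determinant that can be formed from the large bricks, and the expansion of this determinant counts fixed points of words in permutations of the $M$ positions.

The undecidability comes from the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}, which builds on \cite{JNVWY}. We quote it as Theorem~\ref{thm:BCLV}. It was applied to the regularity lemma for bounded degree graphs in \cite{LTV}, and an earlier undecidability result on sparse graph limits is due to Cs\'oka \cite{Cs}. We also use the Steinitz lemma \cite{GS}: vectors in $\R^d$ of norm at most $R$ with sum zero can be ordered so that all partial sums have norm at most $dR$.

Section~\ref{sec:main} derives the main result, Theorem~\ref{thm:main}, from three general lemmas and two constructions. Section~\ref{sec:cor} gives its consequences, and Section~\ref{sec:con} carries out the two constructions.

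\section{Main result}\label{sec:main}

Let $L=\ker(A)\cap\Z^c$ have rank $d$. We write $v[u]$ for the vector with brick $v$ in position $u$ and zeros elsewhere, and $|\cdot|$ for the Euclidean norm. A sublattice is \emph{saturated} if the quotient by it is torsion-free. As in \cite{BO,FH}, a relation $\sum h_ix^i=0$ with coprime nonzero integer coefficients is \emph{primitive} if every proper subfamily of the $x^i$ is linearly independent. By \eqref{eq:g}, a primitive relation on elements of $\Graver(A^{(M)})$ gives $g(A^{(M)})\ge\|h\|_1$. In the other direction we have the usual bound from Cramer's rule.

\begin{lemma}\label{lem:upper}
Delete the last brick of every element of $\Graver(A^{(M)})$, and let $\iota_M$ be the largest finite index in $L^{M-1}$ of a sublattice generated by $d(M-1)$ of these vectors. For fixed $A$ we have $g(A^{(M)})\le M^{O(1)}\iota_M$.
\end{lemma}

\begin{proof}
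The matrix $\Graver(A^{(M)})$ has $M^{O(1)}$ columns, and its circuits have entries of absolute value at most $\iota_M$. Each of its Graver basis elements is a sign-compatible combination of $M^{O(1)}$ circuits, and the coefficients are at most $1$ by minimality. \qed
\end{proof}

A large index need not give a large primitive relation, because the minors may have a common factor. The next lemma removes this factor. Fix a coordinate function $t$ on $L\subseteq\Z^c$. We call $x\in L^n$ \emph{admissible} if there are \emph{spare bricks} $z_1,\dots,z_s$ such that
\[
(x,z_1,\dots,z_s)\in\Graver(A^{(n+s)}),\quad z_1=z_2=z_3,\quad t(z_1)\ne0,\quad \langle z_4,\dots,z_s\rangle_\Z=L.
\]

\begin{lemma}\label{lem:link}
If $dn$ admissible vectors generate a sublattice of finite index $D$ in $L^n$, then $\lrho(A)\ge D^{1/n}$.
\end{lemma}

\begin{proof}
Let $x^1,\dots,x^{dn}$ be the vectors and $z^i_k$ their spare bricks. We may assume $D>1$. We show that $g(A^{(M)})\ge D^m$ for all $M\ge nm+o(m)$ as $m\to\infty$.

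Divide the positions into $m$ blocks of $n$ \emph{main} positions, $o(m)$ \emph{equation} positions, and the remaining \emph{free} positions. Let $\psi$ be the linear map on $\ker(A^{(M)})$ that records the main bricks and the $t$-values of the equation bricks. Its kernel is spanned by Graver basis elements of the form $z[u]-z[u']$. Suppose that the $\psi$-images of some Graver basis elements have a one-dimensional space of relations. Adding a basis of $\ker\psi$ of the above form, we obtain a primitive relation. Hence $g(A^{(M)})$ is at least the length of the shortest nonzero integer relation among the images.

We use rearrangements of the Graver basis elements $(x^i,z^i_1,z^i_2,\dots)$, which we call rows. Bricks that we do not mention go to distinct free positions, of which a bounded number suffices.

\emph{Step 1: a quotient with few generators.} Choose a $d$-to-one map $u:\{1,\dots,dn\}\to\{1,\dots,n\}$, and pairwise distinct powers of two $e(i,k)$ for $k\ge4$. For $1\le j\le m$, row $(i,j)$ has $x^i$ in block $j$, and it has $z^i_k$ in position $u(i)$ of block $j+e(i,k)$ if that block exists. Let $K$ be the quotient of $L^{nm}$ by the main parts of these rows. The system is block triangular, so $|K|=D^m$. Moreover, $K$ is the quotient of the module $L^n\otimes\Z[\zeta]/(\zeta^m)$ by the elements
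\[
X_i(\zeta)=x^i+\sum_{k\ge4}\zeta^{e(i,k)}z^i_k[u(i)].
\]
For each prime $p$ we can greedily choose one $z^i_k$ for each $i$ so that the vectors $z^i_k[u(i)]$ are independent modulo $p$. Their determinant is a coefficient of $\det X(\zeta)$, so this polynomial is nonzero modulo $p$. Now $\dim K/pK$ is at most its order of vanishing at $\zeta=0$ modulo $p$. This is at most $\deg\det X=O(1)$.

\emph{Step 2: a lattice of relations.} The vectors $z^1_k[u]$, with $k\ge4$ and $u$ a main position, generate $L^{nm}$ and are main parts of rows. Only the primes dividing $D$ divide $|K|$, so some $b=O(1)$ of them generate $K$. Add these $b$ rows. The integer relations among all main parts form a saturated lattice of rank $b$, whose covolume is $e^{O(m)}$ by Hadamard's inequality. Its projection to the $b$ new coordinates has index $D^m$ in $\Z^b$.

Let $N$ consist of the new coordinates and, for each $p\mid D$, of $b$ coordinates to which the lattice projects injectively modulo $p$. Then $|N|=O(1)$. The projection $W\subseteq\Z^N$ of the lattice is saturated and has covolume $H$ with $D^m\le H\le e^{O(m)}$.

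\emph{Step 3: cutting $W$ down to a line.} We use the following sieve. If $q\le e^{O(m)}$ and one residue class is forbidden modulo each prime $p\mid q$, then every interval of a suitable length $e^{o(m)}$ contains an allowed integer. Indeed, by inclusion--exclusion, $l$ consecutive integers contain at least $l\varphi(q)/q-2^{\omega(q)}$ allowed ones, where $\omega(q)$ counts prime divisors.

Suppose that $W$ has rank at least $2$. The coordinate functions $y_i$ generate the dual lattice $W^*$, and one of them, say $y$, satisfies $1/|N|\le|y|\le1$. Write $y=q_0y_0$ with $y_0$ primitive. The integer lattice $W\cap\ker y$ has covolume $H|y|/q_0\ge1$, so $q_0\le H$. Choosing its coefficients one at a time by the sieve, we find $y'=\sum\mu_iy_i$ with $\mu_i=e^{o(m)}$ that is nonzero in $W^*/(\Z y_0+pW^*)$ for all $p\mid 2q_0$. Then $y$ and $y'$ are independent. By the same covolume argument, the index $q$ of $\Z y+\Z y'$ in its saturation is at most $H|y'|$.

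No prime divides both $y$ and $y'$. So the sieve gives $\mu=e^{o(m)}$ with $\mu\ge|N|(1+|y'|)$ such that no $p\mid q$ divides $\ell=y'+\mu y$. Thus $\ell$ is primitive and $|\ell|\ge1$, and $W\cap\ker\ell$ has covolume $H|\ell|\ge H$. Repeating this, we obtain $b-1$ equations with coefficients $e^{o(m)}$ that cut out of $W$ a lattice generated by one vector of length at least $D^m$.

\emph{Step 4: imposing the equations.} Let $h_i$ be the coefficient of row $i\in N$. Rewrite the equations in the unknowns $t(z_1)h_i$, where $z_1$ is the first spare brick of that row. By copying, doubling and adding, they can be replaced by $o(m)$ equations with auxiliary unknowns that are determined by the $h_i$. We can arrange that each equation sets a sum of distinct unknowns to zero, that each original unknown occurs at most once, and that each auxiliary unknown occurs at most three times.

Give each equation its own equation position. For $i\in N$, move $z_1$ of row $i$ to the position of the equation in which its unknown occurs. For each auxiliary unknown, add a row that has up to three of $z^1_1,z^1_2,z^1_3$ in the positions of its equations. The $\psi$-images of all rows now have a one-dimensional space of relations, and every nonzero integer relation has length at least $D^m$. \qed
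\end{proof}

Let $V\subset\R^d$ be finite. Suppose that $Z\subseteq V$ has $d+1$ elements, spans $\R^d$ and admits a nonzero nonnegative linear relation. Its \emph{Cramer vector} $c_Z\in\R^V$ is given by $c_Z(v)=|\det(Z\setminus\{v\})|$ on $Z$ and by zero elsewhere. A zero-sum sequence is \emph{minimal} if no proper nonempty subsequence has sum zero.

The next lemma is an asymptotic relative of the strong Hilbert basis conjecture of Henk, Kuhlmann and Weismantel \cite{HKW}. Its proof refines the classical idea of confining partial sums to a small region; see \cite{DGS,GP}.

\begin{lemma}\label{lem:zero}
Fix a finite set $V\subset\R^d$, $d\ge2$. Consider a sequence of full-rank lattices in $\R^d$ whose covering radii tend to $0$, with covolumes $1/\Delta$, and a minimal zero-sum sequence in each of them. Suppose that every term $y$ has a class $v\in V$ and a weight $\theta\in(0,1]$ with $|y-\theta v|=o(1)\,\theta$, uniformly in $y$. Let $x_v$ be the total weight of class $v$. Then there are $O(\Delta)$ terms, and the distance from $x/\Delta$ to the convex hull $P$ of $0$ and the Cramer vectors of $V$ tends to $0$.
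\end{lemma}

\begin{proof}
In a chain of subsequences, ordered by inclusion, all sums are distinct, except for the empty and the full sequence. The $o(1)$-neighbourhood of a fixed compact convex set $B$ contains at most $(\vol B+o(1))\Delta$ lattice points. With the Steinitz lemma this gives the bound $O(\Delta)$. We pass to subsequences of the lattices freely, so we may assume that $x/\Delta\to\xi$ and that all other bounded quantities converge. We must show $\xi\in P$.

Fix a small $\delta>0$. By merging terms within classes, we may assume that all weights are at most $1+2\delta$, and at least $\delta$ unless the class has only one term. Let $U$ be the set of classes with $x_v\to\infty$. The other classes contain $O(1)$ terms, which we call \emph{exceptional}. From now on $x$ is restricted to $U$. For $v\in U$ let $\bar v$ be the sum of the class divided by $x_v$, so $\bar v\to v$. By the Steinitz lemma for the vectors $y-\theta\bar v$, we can order the class so that a prefix of weight $\tau$ has sum $\tau\bar v+o(1)$.

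Let $H=\lin U$, $k=\dim H$ and $\sigma=\sum_Ux_v\bar v=O(1)$. Choose $\varsigma\to0$ with $\varsigma x_v\to\infty$ for all $v\in U$. If $k=d$, replace $x$ by $(1-\varsigma)x+O(1)$ so that $\sigma$ becomes $0$. In all cases, decompose the relation $(x,1)$ on the vectors $\bar v$ and $-\sigma$ into $O(1)$ nonnegative relations $(x^j,\mu_j)$, each with at most $d+1$ nonzero entries. Let $Z_j$ be the support of $x^j$, and call $j$ \emph{large} if $x^j/\Delta\not\to0$. We may assume that some $j$ is large.

If $j$ is large, then $Z_j$ and $\lim\mu_j\sigma$ span $\R^d$. To see this, take for $0\le s\le1$ the longest prefixes of weights at most $sx^j_v$. They form a chain with $\Omega(\Delta)$ members, whose sums are bounded and lie within $o(1)$ of that span. So there are two cases.
\begin{itemize}
\item $k=d$. Let $\pi$ be the identity and put $\omega=1$.
\item $k=d-1$ and $\lim\sigma\notin H$. Let $\pi$ be the projection onto $H$ along $\sigma$. Let $\phi$ be the linear form of norm one with kernel $H$ and $\phi(\sigma)>0$, and put $\omega=\max_V|\phi|$.
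\end{itemize}
In both cases $\sum_vx^j_v\pi\bar v=0$, and for large $j$ the set $Z_j$ spans $H$ and has $k+1$ elements. Thus $x^j/\Delta\to\lambda_jc^j$, where $c^j$ is the Cramer vector of $Z_j$ computed in $H$. Also $\omega c^j$ is a Cramer vector of $V$; in the second case, add to $Z_j$ a vector maximizing $|\phi|$. It suffices to prove $\sum\lambda_j\le(1+O(\delta))\omega$.

In the second case, run through $x^1,x^2,\dots$ continuously. The value of $\phi$ increases by $\phi(\sigma)$ in total. Whenever it reaches $(1+3\delta)\omega$, insert an unused exceptional term with $\phi<0$. One is available, because the exceptional terms have sum $-\sigma$. This keeps $\phi$ in $[0,(1+3\delta)\omega]$. Cut the $x^j$ into proportional pieces at the insertions. In either case denote the pieces again by $x^1,\dots,x^J$, and put
\[
\varsigma'=1-(J+1)\varsigma,\qquad a^j=j\varsigma x+\varsigma'(x^1+\dots+x^{j-1}).
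\]

Fix a large $R$. A \emph{state} of a large piece $j$ consists of the terms inserted before it and a prefix of weight $\tau_v$ of each class $v\in U$. For $v\notin Z_j$ this is the longest prefix with $\tau_v\le a^j_v$. On $Z_j$ we require
\[
\tau=a^j+sx^j+u,\qquad 0\le s\le\varsigma',\qquad u\perp x^j,\qquad\Bigl|\sum_vu_v\pi\bar v\Bigr|\le R.
\]
Since $Z_j$ spans $H$, we have $|u|=O(|\sum u_v\pi\bar v|)$. As $\varsigma x_v\to\infty$, each state is strictly contained in every state of a later piece.

The displayed conditions define a cylinder of volume $(\lambda_j+o(1))\Delta\vol B_R$, by the Cauchy--Binet formula; here $B_R$ is the ball of radius $R$ in $H$. Consecutive prefix weights differ by at most $1+2\delta$. So piece $j$ has at least
\[
(1+2\delta)^{-k-1}(\lambda_j-o(1))\,\Delta\vol B_{R-C_1}
\]
states, and the projections of their sums lie in $B_{R+C_1}$, with $C_1$ independent of $R$. Tile $H$ by cubes of a side $\kappa$ that is sufficiently small compared with $\delta$. Some cube receives at least $(1-O(\delta)-O(C_1/R)-o(1))\,\kappa^k\Delta\sum\lambda_j$ states.

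These states form a chain. Indeed, two of them from the same piece satisfy $|u-u'|<\delta$. If $s\ge s'$, then $\tau_v-\tau'_v>-\delta$, and so $\tau_v\ge\tau'_v$ for all $v$. Their sums lie within $o(1)$ of a parallelepiped of volume at most $\kappa^k(1+3\delta)\omega$. Comparing the two counts and letting $R\to\infty$ gives the required inequality. \qed
\end{proof}

We now describe the determinant problem that links Turing machines to Graver bases. Let $T$ be a rational square matrix indexed by a finite set $E$. With $e_a$ the unit vectors of $\R^E$, put
\[
w_a=e_a+\sum_bT_{ab}e_b,\qquad V_T=\{0\}\cup\{\pm e_a,\ \pm w_a,\ \pm w_a/3: a\in E\}.
\]
We call $T$ \emph{tame} if it has zero diagonal, no zero row and absolute row sums at most $1/2$, and if any $|E|$ vectors of $V_T$ have determinant at most $1$ in absolute value.

A \emph{lift} of $T$ of size $M$ is a block matrix $\widetilde T=(T_{ab}F_{ab})$, where each $F_{ab}$ is the $0/1$ matrix of a partial map on $\{1,\dots,M\}$, with at most one $1$ per row. A \emph{$T$-row} in $(\R^E)^M$ is a signed unit vector or a vector
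\begin{equation}\label{eq:row}
\sum_{v\in Y}c_Z(v)\,v[f(v)].
\end{equation}
Here $c_Z$ is a Cramer vector of $V_T$, the set $Y\subseteq Z$ contains no vector $\pm w_a$ and no pair $\{e_a,-e_a\}$, and $f:Y\to\{1,\dots,M\}$ is arbitrary. Let $D_M(T)$ be the largest absolute determinant of $|E|M$ $T$-rows.

We use the following observation twice. Let $V$ be a union of sets $V_i\ni0$ spanning complementary coordinate subspaces, in each of which all determinants are at most $1$ in absolute value. A spanning set $Z$ of size $d+1$ consists of a basis of each subspace and one more vector. Hence
\begin{equation}\label{eq:sum}
\text{every $c_Z$ is a Cramer vector of some $V_i$ times a factor in $[0,1]$.}
\end{equation}

The next two lemmas are proved in Section~\ref{sec:con}.

\begin{lemma}\label{lem:T}
From a Turing machine $\TM$ and an integer $C\ge2$ one can compute a tame matrix $T$ and a rational $\beta>0$ with the following properties. If $\TM$ halts, then $\det(I+\widetilde T)\ge(C\beta)^n$ for a lift of some size $n$. Otherwise $D_M(T)\le\beta^M$ for all $M$. For fixed $\TM$ we have $|E|=O(\log C)$.
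\end{lemma}

\begin{lemma}\label{lem:A}
Let $T$ be tame and $d=4|E|+1$. Regard $E$ as a subset of $\{1,\dots,d-1\}$, and put $w_i=e_i$ for $i\notin E$. From $T$ and a rational $\eta>0$ one can compute a $0/1$ matrix $A$, a coordinate $t$, and an identification of $L$ with a lattice in $\mathbb Q^d$ of covolume $1/\Delta$, such that the following hold.
\begin{itemize}
\item[(a)] For all $M$ and $x\in\Graver(A^{(M)})$, the vector $x/\Delta$ has distance at most $\eta$ from the convex hull of the $T$-rows, the signed unit vectors and the vectors $e_d[u]-e_d[u']$.
\item[(b)] For each $i\le d$ there is a vector $m_i$ with the same support as $w_i$ and $\|m_i-w_i\|_1\le\eta$ such that $\Delta\sum_{b\in Y}m_{ib}e_b[f(b)]$ is admissible for every subset $Y$ of this support and every injective $f$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine $\TM$ and an integer $C\ge2$, outputs a $0/1$ matrix $A$ and a rational $\lambda>0$ such that
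\begin{itemize}
\item[(a)] if $\TM$ halts, then $\lrho(A)>C\lambda$;
\item[(b)] if $\TM$ does not halt, then $\urho(A)<\lambda$.
\end{itemize}
For fixed $\TM$ we have $\dim\ker(A)=O(\log C)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:T} with $4C$ in place of $C$. Apply Lemma~\ref{lem:A} with $\eta$ so small that $(1-2\eta)^d>1/2$ and $(1+\eta^{2/3})^{3d/2}<2$. Put $\lambda=2\beta\Delta^{d+1}$.

(a) Take $|E|$ disjoint copies of the lift from Lemma~\ref{lem:T}. Divide $n'=|E|n$ positions into $|E|$ blocks, and let coordinate $a$ of copy $j$ use block $a+j$ modulo $|E|$, where $E=\{1,\dots,|E|\}$. We get a lift $\widetilde T$ of size $n'$ such that the nonzero entries in each row of $I+\widetilde T$ lie in different bricks. Extend $I+\widetilde T$ by an identity matrix to a matrix $X$ on $(\R^d)^{n'}$. Then $\det X\ge(4C\beta)^{n'}$, and $X^{-1}$ has absolute row sums at most $2$.

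By Lemma~\ref{lem:A}(b) there is a matrix $R$ with absolute row sums at most $\eta$ such that all rows of $\Delta(X+R)$ are admissible. The eigenvalues of $X^{-1}R$ have modulus at most $2\eta$. So these rows generate a sublattice of $L^{n'}$ of finite index at least
\[
\Delta^{(d+1)n'}(4C\beta)^{n'}(1-2\eta)^{dn'}>(C\lambda)^{n'}.
\]
Now Lemma~\ref{lem:link} applies.

(b) Let $N=d(M-1)$, and let $P$ be the convex hull in Lemma~\ref{lem:A}(a) for $M-1$ bricks. Any $N$ points of $P$ have absolute determinant at most $\beta^{M-1}$. By multilinearity it suffices to check this for the generating vectors. They give a block diagonal matrix in which one block consists of $T$-rows and the others are totally unimodular.

Take $N$ elements of $\Graver(A^{(M)})$ and delete their last bricks. They become $\Delta(p_i+q_i)$ with $p_i\in P$ and $|q_i|\le\eta$. Since $P$ contains the unit vectors, the Cauchy--Binet formula shows that any $N-s$ of the $p_i$ span a parallelepiped of volume at most $\binom Ns^{1/2}\beta^{M-1}$. Expanding by multilinearity, we obtain
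\[
|\det(p_i+q_i)_i|\le\beta^{M-1}\sum_s\binom Ns^{3/2}\eta^s\le\beta^{M-1}(1+\eta^{2/3})^{3N/2}.
\]
Thus $\iota_M^{1/(M-1)}\le\Delta^{d+1}\beta(1+\eta^{2/3})^{3d/2}<\lambda$, and Lemma~\ref{lem:upper} applies. \qed
\end{proof}

\section{Corollaries}\label{sec:cor}

\begin{corollary}\label{cor:approx}
Let $f:\mathbb N\to\mathbb N$ be computable with $f(d)/d\to0$. No algorithm outputs, for every $0/1$ matrix $A$ with $d=\dim\ker(A)\ge1$, a rational number $q$ with
\[
2^{-f(d)}\lrho(A)\le q\le2^{f(d)}\urho(A).
\]
\end{corollary}

\begin{proof}
Given $\TM$, run the algorithm of Theorem~\ref{thm:main} for $C=2,3,\dots$ until $C>4^{f(d)}$. This happens because $d=O(\log C)$. Then $\TM$ halts if and only if $q>2^{f(d)}\lambda$. \qed
\end{proof}

For constant $f$ this limits every general bound of the kind proved in \cite{FH}.

\begin{corollary}
Fix $C\ge2$, and let $A$ range over the $0/1$ matrices with nonzero kernel. Let $b(A)$ be a computable positive rational and $M(A)\ge2$ a computable integer.
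\begin{itemize}
\item[(a)] If $b(A)\le\urho(A)$ for all $A$, then $\lrho(A)>C\,b(A)$ for some $A$.
\item[(b)] If $b(A)\ge\lrho(A)$ for all $A$, then $\urho(A)<b(A)/C$ for some $A$.
\item[(c)] For some $A$, the number $g(A^{(M(A))})^{1/M(A)}$ lies outside $[\lrho(A)/C,\,C\urho(A)]$.
\end{itemize}
\end{corollary}

\begin{proof}
Otherwise $b(A)$, or a rational approximation of the number in (c) computed from \eqref{eq:g}, would contradict Corollary~\ref{cor:approx}. \qed
\end{proof}

\begin{corollary}
One can construct a $0/1$ matrix $A$ and a rational $\lambda$ such that, if ZFC is consistent, then $\urho(A)<\lambda$ but ZFC does not prove $\lrho(A)\le2\lambda$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, which is a theorem of ZFC, with $C=2$ to a machine that searches for a contradiction in ZFC. A proof of $\lrho(A)\le2\lambda$ would prove that this machine never halts. This contradicts G\"odel's second incompleteness theorem. \qed
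\end{proof}

\section{Constructions}\label{sec:con}

\subsection{The matrix $T$}

A \emph{subgroup test} consists of a finitely generated free group and a rational probability distribution on finitely many challenges. A challenge is a finite set $K$ of words together with a family of accepted subsets of $K$. Given an action of the group on a finite set, draw a challenge and a uniformly random point, and accept if the words of $K$ fixing this point form an accepted subset. The \emph{sofic value} is the supremum of the acceptance probability over all finite actions. The following result combines Theorems 7.3 and 7.4 of \cite{BCLV}; the latter is proved in \cite[Theorem~1.1]{BCV}.

\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick]\label{thm:BCLV}
From a Turing machine $\TM$ one can compute a subgroup test and a rational $\alpha>0$ such that the sofic value is $1$ if $\TM$ halts and at most $1-\alpha$ otherwise.
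\end{theorem}

\begin{proof}[of Lemma~\ref{lem:T}]
Let $\nu$ be the sofic value of this test. We write $\fix$ for the proportion of fixed points of a partial map.

\emph{Step 1: fixed points of single words.} We compute a rational $c_0$, nonzero rationals $c_i$ and nonempty words $\omega_i$ without inverse letters such that
\begin{equation}\label{eq:words}
\nu=c_0+\sup\sum_ic_i\fix(\omega_i),
\end{equation}
where the letters range over permutations of a common finite set.

The acceptance probability is a nonnegative rational combination of proportions of points that \emph{match} a pair $(K^+,K^-)$. This means that they are fixed by all words of $K^+$ and by no word of $K^-$. We may add the empty word to $K^+$. Introduce a new letter $J$, and a new letter $P$ for each pair. The proportion of matching points is at least
\[
\sum_{\omega\in K^+}\bigl(\fix(\omega P)-\fix(J^{-1}\omega)\bigr)-\sum_{\omega\in K^-}\fix(\omega P)+(|K^+|-1)(\fix(JP)-1).
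\]
Indeed, this is the average over all points $y$, with $z=Py$, of
\[
\sum_{\omega\in K^+}\bigl(\mathbf 1_{\omega z=y}-\mathbf 1_{\omega z=Jz}\bigr)-\sum_{\omega\in K^-}\mathbf 1_{\omega z=y}+(|K^+|-1)(\mathbf 1_{Jz=y}-1).
\]
If $Jz=y$, this is at most $0$. Otherwise it is at most $1$, and it is positive only if $z=y$ and $y$ matches. Equality holds for all pairs if we take two copies of an action, let $J$ swap them, and let $P$ be the identity on matching points and $J$ elsewhere. (Such a swap is also used in \cite{BCLV,BCV}.)

This proves \eqref{eq:words} with inverse letters allowed. Replace each $s^{-1}$ by a new letter $\bar s$ and add $(\fix(s\bar s)-1)\sum_i|c_i|\,\mathrm{length}(\omega_i)$. Resetting $\bar s$ to $s^{-1}$ never decreases the new expression, so the supremum is unchanged.

\emph{Step 2: a digraph.} Start with a rose: one directed cycle of length $36$ for each letter that occurs, all through a common node. Each $\omega_i$, read in the order in which its letters act, is a closed walk $u_0,u_1,\dots$ in the rose. A \emph{collar} on this walk consists of new nodes $z_j$ and arcs
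\[
u_{j+1}\to z_j\to u_j,\qquad z_j\to z_{j+1}.
\]
Its faces are the directed triangles $u_ju_{j+1}z_j$ and $z_jz_{j+1}u_{j+1}$. Attach a second collar, with nodes $z'_j$, to the cycle of the $z_j$.

Next we dissect the polygon of the $z'_j$. A directed cycle of length $l$ can be cut into $l'$ paths of length $2$ or $3$ whenever $l/3\le l'\le l/2$. Close each path to a face by a \emph{chord} from its end to its start. The chords form a directed cycle of length $l'$. Starting from $l\ge36$, repeat this to reach a length between $18$ and $24$, then $8$ or $9$, and then $4$. The last cycle is the \emph{central} face $\gamma_i$, and all other faces are \emph{strong}. We choose between $8$ and $9$ so that the number of strong faces of $\omega_i$ is odd exactly when $c_i>0$. Let $E$ be the set of all nodes.

Two nodes are joined by at most one arc. We claim that every triangle of the underlying graph and every directed $4$-cycle is a face. In a dissected polygon, a cycle of length at most $4$ bounds one face or two adjacent triangles, and in the second case it is not directed. A node outside the polygon is not adjacent to both ends of a chord. A triangle without a chord meets two consecutive layers (rose, $z$, $z'$), and the definition of a collar shows that it is a face.

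Without the chords, the nodes can be graded modulo $3$ so that each arc raises the grade by one. Hence a directed $4$-cycle contains a chord. If it leaves the polygon, it does so along $z'_{j+1}\to z_{j+1}\to z'_j$ or along $z'_j\to z_j\to z_{j+1}\to z'_j$. The second path is already closed. In the first case, the other two arcs and $z'_j\to z'_{j+1}$ form a triangle that is not directed. This proves the claim.

\emph{Step 3: weights.} Assign a partial map on $\{1,\dots,M\}$ to each arc, and let $\fix(\gamma)$ refer to the composition around the face $\gamma$. Let $k$ be the number of strong faces and $\delta=\sum_{\gamma\text{ strong}}(1-\fix(\gamma))$. Every arc lies on a strong face, so its map agrees with a permutation outside at most $\delta M$ points. Passing to these permutations changes each $\fix(\gamma)$ by at most $4\delta$.

The petals now assign permutations to the letters. We can pass from $\gamma_i$ to a conjugate of $\omega_i^{\pm1}$ by using the relation of each strong face of $\omega_i$ once, and each relation fails on at most $5\delta M$ points. So the original maps satisfy $|\fix(\gamma_i)-\fix(\omega_i)|\le(5k+4)\delta$. Conversely, any permutations for the letters extend, face by face, to an assignment with $\delta=0$ and $\fix(\gamma_i)=\fix(\omega_i)$.

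We choose nonzero rational arc weights $\tau_{ab}$, equal to $1$ on the rose, such that $s(\gamma):=-\prod_{ab\in\gamma}\tau_{ab}$ satisfies
\[
s(\gamma_i)=c_i,\qquad s(\gamma)\ge(5k+4)\sum_i|c_i|\quad\text{for strong }\gamma.
\]
To see that this is possible, note that every arc outside the rose lies on exactly two faces. The resulting dual graph on the faces of $\omega_i$ is connected and bipartite. Solving along a spanning tree, we can prescribe the products around the faces, provided that they have the same product over the two colour classes. The signs fit by our choice of parity. The absolute values can be made to fit because both classes contain strong faces.

For $0<\eps<1$ put $\Psi=\sum_\gamma\eps^{4|\gamma|}s(\gamma)\fix(\gamma)$, where $|\gamma|\in\{3,4\}$ is the length of $\gamma$. By \eqref{eq:words} and the estimates above, the supremum over all $M$ and all assignments is
\begin{equation}\label{eq:psi}
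\sup\Psi=\Psi_0+\eps^{16}\nu,\qquad\Psi_0:=\sum_{\gamma\text{ strong}}\eps^{4|\gamma|}s(\gamma)-\eps^{16}c_0.
\end{equation}

\emph{Step 4: determinants of lifts.} For each arc $a\to b$ put
\[
T_{ab}=-\tau_{ab}\,\eps^4,\qquad T_{ba}=-\tau_{ab}^{-1}\eps^7,
\]
and let all other entries be zero. Here $\eps$ is a small rational. The implied constants below are computable and do not depend on $\eps$ or $M$.

Consider closed walks along the nonzero entries of $T$. Those of length $2$ have weight $\eps^{11}$. The longer ones have total absolute weight $O(\eps^{12})$, even if each step is multiplied by $4$. By Step 2, those that are not faces traversed forwards contribute only $O(\eps^{17})$. From $\log\det(I+\widetilde T)=-\sum_j\tr((-\widetilde T)^j)/j$ we get
\begin{equation}\label{eq:logdet}
\tfrac1M\log\det(I+\widetilde T)\le\Psi+O(\eps^{17})
\end{equation}
for every lift of size $M$. Equality holds, up to the error term, if $F_{ba}=0$ for all arcs $a\to b$.

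Similarly, the principal minor $\chi(S)$ of $I+T$ on $S\subseteq E$ equals $1$ if $S$ spans no arc, and is at most $1-\eps^{11}/2$ otherwise. Say that $\pm e_a$, $\pm w_a$ and $\pm w_a/3$ have \emph{index} $a$. A determinant of vectors of $V_T$ in which some index is missing is $O(\eps)$. Hence $T$ is tame for small $\eps$.

\emph{Step 5: $D_M(T)$ is attained by a lift.} Rows of $1$-norm at most $1$ are convex combinations of signed unit vectors, so they can be replaced by unit vectors. This disposes of the vector \eqref{eq:row} if $Z$ contains $0$ or misses an index. Otherwise exactly one index $a$ occurs twice, and the $1$-norm is at most $2\prod_{v\in Z}|v|+O(\eps)$. So we may assume that $Z$ contains no vector $\pm w_b/3$.

If the two vectors of index $a$ are $\pm e_a$ or $\pm w_a$, then $c_Z$ is supported on them, and the restrictions on $Y$ again give $1$-norm at most $1$. Up to sign, there remains the pair $\{e_a,-w_a\}$, and we may assume $e_a\in Y$. Let $S$ be the set of indices $b\ne a$ with $\pm w_b\in Z$. Eliminating these coordinates from $w_a$ shows that the row is
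\begin{equation}\label{eq:schur}
\chi(S\cup\{a\})\Bigl(e_a[u]+\sum_bT'_{ab}\,e_b[f(b)]\Bigr),\qquad
T'_{ab}=\frac{T_{ab}-T_{aS}(I+T_{SS})^{-1}T_{Sb}}{1-T_{aS}(I+T_{SS})^{-1}T_{Sa}},
\end{equation}
where $b$ runs over some indices outside $S\cup\{a\}$. Unit vectors also have this form.

Take a matrix of such rows whose determinant has absolute value $D_M(T)\ge1$. If two rows had the same leading vector $e_a[u]$, their difference would have $1$-norm less than $1$, and replacing one of them by a suitable unit vector would increase the determinant. So, after reordering, the matrix is $\Lambda(I+T')$, where $\Lambda$ is the diagonal matrix of the factors $\chi$ and $T'$ has zero diagonal.

Replacing row $i$ by the $i$th unit vector multiplies the determinant by $((I+T')^{-1})_{ii}/\Lambda_{ii}$. Expand the numerator, and the inverses $(I+T_{SS})^{-1}$ in the numerators of \eqref{eq:schur}, into closed walks in $T$. The denominators in \eqref{eq:schur} are at least $1/2$. Walks of length $2$ contribute nonnegatively, so $((I+T')^{-1})_{ii}\ge1-O(\eps^{12})$. By maximality, $\Lambda_{ii}>1-\eps^{11}/2$. Hence no set $S\cup\{a\}$ spans an arc. This means that $\Lambda=I$ and that $T'$ is a lift of $T$.

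\emph{Step 6: the gap.} By \eqref{eq:psi}, \eqref{eq:logdet} and Theorem~\ref{thm:BCLV}, we can compute $\eps$ and rationals $0<\beta_0<\beta_1$ with the following properties. If $\TM$ does not halt, then $D_M(T)\le\beta_0^M$ for all $M$. If it halts, then $\det(I+\widetilde T)\ge\beta_1^n$ for a lift of some size $n$.

Take the least $N$ with $(\beta_1/\beta_0)^N\ge C$, replace $T$ by the block diagonal matrix with $N$ copies of $T$, and put $\beta=\beta_0^N$. This matrix is tame, and by \eqref{eq:sum} its value of $D_M$ is at most $D_M(T)^N$. \qed
\end{proof}

\subsection{The matrix $A$}

We first fix a hyperplane arrangement, which determines the order $\sqsubseteq$. Then we choose the lattice so as to prescribe the length of each circuit separately. The vectors $w_a$ will be limits of Graver basis elements but not of circuits. This is why they cannot form large bricks.

\begin{proof}[of Lemma~\ref{lem:A}]
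\emph{Step 1: the arrangement.} Label the coordinates outside $E\cup\{d\}$ by the pairs $j=(a,i)\in E\times\{1,2,3\}$, and fix one such pair $j_0$. Let $t$ be the last coordinate of $\R^d$. Choose an integer $N\ge1$ such that all $Nw_a/3$ are integral, and put
\[
s_{(a,i)}=e_{(a,i)}+Nw_a/3,\qquad e'=e_d+e_{j_0}.
\]
The vectors $e_1,\dots,e_d$, $e'$ and the $s_j$ are called \emph{special}. We divide them into \emph{groups}: the triples $\{s_{(a,1)},s_{(a,2)},s_{(a,3)}\}$, and singletons for all others. The $e_a$ with $a\in E$, the $s_j$ and $e_d$ form a basis $\mathcal B$ of $\Z^d$.

Let $\Forms$ be the set of nonzero integer linear forms that are at most $K$ in absolute value on $\mathcal B$ and are nonzero on at most one member of each triple. A \emph{ray} is a primitive integer vector, taken up to sign, whose span is an intersection of kernels of such forms. Rays that are not special are \emph{ordinary}. For large $K$ the following hold.
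\begin{itemize}
\item[(i)] Special vectors are rays, and the span of a triple contains no other ray.
\item[(ii)] For special $r,r'$ in different groups and any signs, some form in $\Forms$ is positive on $\pm r$ and negative on $\pm r'$.
\item[(iii)] For a group $G\subseteq\ker t$, the space $\lin G$ is cut out by $t$ and forms $\ell$ with $\ell(e_d)=0$ and $t\pm\ell\in\Forms$. For each $r\in G$, some $\ell_r\in\Forms$ is $1$ on $r$ and $0$ on the rest of $G$.
\item[(iv)] The ordinary rays span $\R^d$, and those in $\ker t$ span $\ker t$.
\end{itemize}
To check this, use coordinates with respect to $\mathcal B$. A vector whose support meets each triple at most once spans a line that is cut out by coordinate forms and by forms in two coordinates of its support. This applies to the special vectors, and to the vectors $e_a\pm b$ with $a\in E$ and $b\in\mathcal B\setminus\{e_a\}$, which are ordinary. On the span of a triple, every form in $\Forms$ is a multiple of a coordinate. This gives (i), (iii) and (iv). For (ii), any two special vectors from different groups are linearly independent on two coordinates that do not lie in the same triple.

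\emph{Step 2: the lattice.} Let $Q\to\infty$. Put $p_r=1$ for the rays $r=e_j$ with $j\in E\times\{1,2,3\}$. To all other rays assign distinct primes $p_r$ as follows:
\begin{itemize}
\item $p_r\sim Q$ for $r=e_a$ $(a\in E)$, $e_d$ and $e'$, and $p_r\sim NQ$ for $r=s_j$;
\item $p_r\ge Q^2$ for ordinary $r$ with $t(r)\ne0$;
\item $p_r\ge Q/t_0$ for ordinary $r$ with $t(r)=0$, where $t_0:=\prod_{t(r)\ne0}p_r^{-1}=O(Q^{-4})$.
\end{itemize}
Let $\hat r=r/p_r$ and $L_0=\Z^d+\sum_r\Z\hat r$. Let $\Phi$ multiply the coordinates in $E\cup\{d\}$ by $Q$, and put $L=\Phi L_0$. Then
\begin{equation}\label{eq:limits}
\Phi\hat e_i\to e_i,\quad\Phi\hat e'\to e_d,\quad\Phi\hat s_{(a,i)}\to w_a/3,\quad\Phi\hat r\to0\ \text{ for ordinary }r.
\end{equation}
By (iv), the covering radius of $L$ tends to $0$.

Localized at the prime $p_r$, the lattice $L_0$ is generated by $\Z^d$ and $\hat r$. At all other primes it agrees with $\Z^d$. For large $Q$, linearly independent rays or forms remain independent modulo every prime $p_r$, and nonzero values $t(r)$ remain nonzero. Checking one prime at a time, we find
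\[
t(L_0)=t_0\Z,\qquad L_0\cap\lin G=\sum_{r\in G}\Z\hat r\quad\text{for every group }G.
\]

Scale each form in $\Forms$ to be primitive in $L_0^*$. The scaled forms generate $L_0^*$. Indeed, at $p_r$ the dual lattice is generated by $p_r$ times the coordinate forms of $\mathcal B$ and by the forms in $\Forms$ vanishing on $r$. At other primes the coordinate forms suffice. So the scaled forms embed $L_0$ as a saturated sublattice of $\Z^{\Forms}$, which is the integer kernel of a matrix $A$. A multiple of $t$ is one of its coordinates. We have $z\sqsubseteq y$ exactly when $\ell(z)$ lies between $0$ and $\ell(y)$ for all $\ell\in\Forms$.

To make $A$ a $0/1$ matrix, introduce signed copies of the variables through equations $x+x'=0$, and write each term of an equation as a sum of distinct copies. This changes neither the lattice nor its order.

\emph{Step 3: proof of (a) for large $Q$.} Consider any sequence of elements $x\in\Graver(A^{(M)})$ as $Q\to\infty$, where $M$ may vary. By Carath\'eodory's theorem, each brick is a sign-compatible nonnegative combination of at most $d$ vectors $\pm\hat r$. Rounding down the coefficients splits it into \emph{ray terms} $\pm\hat r$ and at most one nonzero \emph{remainder}. Since $x$ is $\sqsubseteq$-minimal, all these terms together form a minimal zero-sum sequence.

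By (ii), the special rays used for one brick belong to a single group. By \eqref{eq:limits}, the image of a remainder under $\Phi$ is therefore $\theta v+o(1)$, with $0\le\theta\le1$ and $v\in\{\pm e_i,\pm w_a\}$. We apply Lemma~\ref{lem:zero} in $L$ with $V=V_T\cup\{\pm e_i:i\notin E\}$. A ray term gets its limit as its class, and weight $1$. A remainder gets class $v$ and weight $\theta$ if $\theta$ exceeds a threshold that tends to $0$ sufficiently slowly. Otherwise it gets class $0$ and weight $1$. The vector of total weights, divided by $\Delta$, is then $\xi+o(1)$, where $\xi$ is a convex combination of $0$ and Cramer vectors.

There are $O(\Delta)$ remainders, each bounded and each in its own brick. Together they have Euclidean norm $O(\sqrt\Delta)$. Replacing the ray terms by their limits changes $x$ by $o(\Delta)$. Let $Y$ be the set of nonzero classes of ray terms that occur. We obtain
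\[
x/\Delta=\sum_{v\in Y}\xi(v)\sum_u\mu_v(u)\,v[u]+o(1),\qquad\mu_v\ge0,\quad\sum_u\mu_v(u)\le1.
\]
The set $Y$ contains no $\pm w_a$. If it contains both $e_i$ and $-e_i$ with $i<d$, then the sequence consists of just $\hat e_i$ and $-\hat e_i$, and $x/\Delta=o(1)$.

Otherwise, place each $v\in Y$ independently in position $u$ with probability $\mu_v(u)$, and omit it with the remaining probability. This writes the main term as a convex combination of vectors of the form \eqref{eq:row}, with $V$ in place of $V_T$. By \eqref{eq:sum}, each of them lies in the convex hull in (a).

\emph{Step 4: long Graver basis elements of $A$.} Let $G\subseteq\ker t$ be a group, and let $y\in L_0$ satisfy
\begin{equation}\label{eq:y}
t(y)=t_0,\qquad y=(1-1/Q)\sum_{r\in G}\hat r+t_0e_d+O(t_0/Q).
\end{equation}
We claim that $y\in\Graver(A)$ for large $Q$. In a sign-compatible decomposition of $y$ into two lattice vectors, one summand $z$ has $t(z)=0$. The forms $t\pm\ell$ from (iii) are positive on $y$, hence nonnegative on $z$. So $\ell(z)=0$ for all of them, and $z\in\sum_{r\in G}\Z\hat r$. Since $0\le\ell_r(z)\le\ell_r(y)<1/p_r$ for all $r\in G$, we get $z=0$.

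Let $B$ be a basis of $\Z^d$ consisting of special vectors, and $\hat B=\{\hat r:r\in B\}$. We can choose $y$ so that $\hat B\cup\{y\}$ generates $L_0$ and $y$ has no zero coordinate with respect to $B$. Indeed, $L_0/\Z\hat B$ is cyclic of order $\prod_{r\notin B}p_r$. So $y$ has to avoid $O(1)$ subgroups of large prime index and $d$ hyperplanes.

By (iv), the lattice $L_0\cap\ker t$ has a basis $b_1,\dots,b_{d-1}$ of vectors of length $O(t_0/Q)$. Hence, for any fixed $k$, there is a grid of points $y_0+\sum n_ib_i$, $0\le n_i<k$, satisfying \eqref{eq:y}. Since $y_0,b_1,\dots,b_{d-1}$ generate $L_0$, each of the sets to be avoided contains at most a fraction $1/k$ of the grid. A large constant $k$ suffices.

\emph{Step 5: proof of (b) for large $Q$.} With this choice, $\hat B\cup\{y\}$ carries a primitive relation. As these vectors generate $L_0$, the coefficient of each is $\pm\Delta$ times the determinant of the $\Phi$-images of the others. We make the following choices.
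\begin{itemize}
\item For $i\in E$, let $B$ be the standard basis and $G$ the triple of $i$.
\item For $i\in E\times\{1,2,3\}$, let $B$ be the standard basis and $G=\{e_i\}$.
\item For $i=d$, replace $e_{j_0}$ by $e'$ in the standard basis, and let $G=\{e_{j_0}\}$.
\end{itemize}
In the first two cases $\Phi y\to w_i$, and $y$ has multiplicity $(1+o(1))\Delta$ in the relation. In the last case the same holds for $\hat e'$ in place of $y$. With a suitable overall sign, the coefficients $h_b$ of the vectors $\hat e_b$ satisfy $h_b/\Delta\to(w_i)_b$ on the support of $w_i$.

Write out the relation as a sequence of signed Graver basis elements of $A$, one per brick. For each $b\in Y$, merge all but one of the copies of $\pm\hat e_b$ into one brick, and call its $\Phi$-image $\Delta m_{ib}e_b$. The only lattice vectors below such a brick in the order $\sqsubseteq$ are smaller multiples of $\pm\hat e_b$. Since the relation is primitive, the result is a Graver basis element. Its unmerged bricks include every member of $\hat B\cup\{y\}$ up to sign, and three further equal bricks $\pm y$ or $\pm\hat e'$, on which $t\ne0$. This proves (b).

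\emph{Step 6: finding $Q$.} For a given $Q$ we can test whether the image of $L_0$ is saturated, and then compute $A$ and $g(A)$. Up to zero bricks and permutations, all Graver basis elements of all matrices $A^{(M)}$ occur for $M=g(A)$. Thus (a) and (b) can be decided by a finite computation. We try $Q=1,2,\dots$ until both hold. \qed
\end{proof}

\end{document}
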